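# Sketch Tomography: A Short Proof of the Quadratic Sample Complexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tang, Chen, Khoo and Ying proved that sketch tomography recovers an $n$-qubit matrix product state in the Frobenius norm from a number of random Pauli measurements that is quadratic in $n$, up to a logarithm. We give a short proof of their theorem in its full non-asymptotic form, mixed states included. The error is expanded once, over subsets of the sites. Each term is the image of the true state under a tensor product of local matrices, and the binomial theorem sums the resulting bounds. The numerical constant drops from $128$ to $8$, and $n$ need not be large. A second estimate of the same terms shows that, for pure states, the injectivity hypothesis of the original proof is unnecessary.

**Keywords:** Quantum state tomography, Classical shadow, Tensor train, Perturbation bounds

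## 1 Introduction

Learning a general state of $n$ qubits takes exponentially many copies, so efficient tomography must rely on structure. A standard hypothesis is that the target is a matrix product state (MPS) [2], whose density matrix is then a tensor train (TT). Sketch tomography, due to Tang, Chen, Khoo and Ying [1], computes the components of this train from small linear systems estimated by classical shadows [3]. Their main theorem states that $\mathcal O(n^2\log(n/\delta)\varepsilon^{-2})$ measurements give Frobenius error $\varepsilon$ with probability $1-\delta$.

The difficulty is that the output is a product of $n$ estimated components, and bounding it factor by factor can lose a factor exponential in $n$. The proof in [1] handles this on two levels. It first merges components into injective blocks and bounds the error of each block. It then carries these errors along the chain by a telescoping sum, which yields a recursive inequality that is solved by induction.

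We replace both levels by one estimate. In the expanded product, every term with $s$ error factors is obtained from the *true tensor* by a linear map of norm at most $(\gamma\eta)^s$. Here $\eta$ bounds the error in each component and $\gamma$ is a local constant. The relative error is therefore at most $(1+\gamma\eta)^n-1$. The argument needs no intermediate trains, recursion or boundary cases. We also replace the least-squares perturbation theorem used in [1] by a one-line identity. The only estimate we import is the variance bound for classical shadows, which [1] uses as well.

Two earlier ideas are closest to ours. The first is that a change to an injective tensor can be realized on its physical index [4]. The second comes from spectral learning [5, 6]: products of exact components stay bounded because they are correlation functions. The first gives the theorem of [1], and the second removes injectivity for pure states. Appendix A discusses these sources.

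## 2 Procedure

We recall the procedure in the form for which the theorem of [1] is stated. Let $n\ge2$ and $[n]=\{1,\dots,n\}$. Put $(\sigma^1,\dots,\sigma^4)=(I,X,Y,Z)/\sqrt2$, and for a string $i$ let $\sigma^i$ be the corresponding tensor product. These matrices are orthonormal, so a density matrix can be written as
$$\rho=\sum_{i\in[4]^n}C(i)\,\sigma^i,$$
with $C$ real and $\|C\|_F=\|\rho\|_F$. We suppose that $C$ is a tensor train:
$$C(i)=H_1(i_1)\cdots H_n(i_n),\qquad H_k(i_k)\in\mathbb R^{r_{k-1}\times r_k},\quad r_0=r_n=1.\tag{1}$$
For an MPS with Schmidt ranks $a_k$, the $k$-th unfolding of $C$ has rank $a_k^2$. Every real tensor has a TT representation whose ranks are those of its unfoldings [7, Theorem 2.1], so (1) holds with $r_k=a_k^2$.

For each site $k$, choose observables $L_k^\zeta$, $\zeta\in[r_{k-1}]$, on the sites to its left and $R_k^\mu$, $\mu\in[r_k]$, on the sites to its right. At the ends, $L_1^1=R_n^1=1$. The *sketches* are
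$$B_k(i)_{\zeta\mu}=\operatorname{tr}\big[\rho\,(L_k^\zeta\otimes\sigma^i\otimes R_k^\mu)\big]\quad(k\le n),\qquad (Z_k)_{\zeta\mu}=\operatorname{tr}\big[\rho\,(L_{k+1}^\zeta\otimes R_k^\mu)\big]\quad(k<n).\tag{2}$$

The procedure takes $W$ batches of $N$ random Pauli measurements, on independent copies of $\rho$. It estimates each entry in (2) by the median of the $W$ batch means of the classical shadow estimator. Call the results $\hat B_k$ and $\hat Z_k$, and set $Z_n=\hat Z_n=1$. The exact and estimated components are
$$G_k(i)=B_k(i)Z_k^{-1},\qquad \hat G_k(i)=\hat B_k(i)\hat Z_k^{-1}.\tag{3}$$
This is the gauge of [1, Assumption 3]. We assume that each $Z_k$ is invertible, and will show that each $\hat Z_k$ is invertible with high probability. The output is
$$\tilde\rho=\sum_{i\in[4]^n}\tilde C(i)\,\sigma^i,\qquad \tilde C(i)=\hat G_1(i_1)\cdots\hat G_n(i_n).$$

### 2.1 Performance guarantee

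**Proposition 1** (Upper bound, informally). *Suppose that $\rho$ is the density matrix of an MPS, the sketch observables are sums of local terms of bounded total norm, and the $Z_k$ are invertible. For $\varepsilon,\delta\in(0,1)$, a total of $\mathcal O(n^2\log(n/\delta)\varepsilon^{-2})$ measurements gives $\|\tilde\rho-\rho\|_F<\varepsilon$ with probability at least $1-\delta$. The implied constant depends only on the largest rank, the bounds on the sketch observables, and $\max_k\|Z_k^{-1}\|$.*

Appendix D contains two formal versions. Proposition 4 is the theorem of [1], with smaller constants. Proposition 5 is the version without injectivity.

## 3 An example without injectivity

Place the Bell pair $(|00\rangle+|11\rangle)/\sqrt2$ on sites $1$ and $n$, and put all other qubits in the state $|0\rangle$. All internal ranks equal $4$. Take $I,X,Y,Z$ on site $1$ as the left observables, and the same matrices on site $n$ as the right observables. Then
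$$Z_k=\operatorname{diag}(1,1,-1,1)\quad(k<n),\qquad G_k(i)=\langle0|\sigma^i|0\rangle\,I_4\quad(1<k<n).$$
A block that avoids both ends has an unfolding of rank $1$, whereas injectivity (Definition 1) requires rank $16$. The perturbation lemma of [1] therefore does not apply when $n$ is large. Proposition 5 applies for every $n$, with $K=8$.

## 4 Conclusion

The convergence of sketch tomography follows from a variance bound, a matrix identity and one binomial expansion. The lower bound of order $n\varepsilon^{-2}$ in [1] is a separate result, and our argument does not close the gap to it.

## Appendix A Literature review

**Reconstruction from correlations.** MPS and matrix product operators were reconstructed from local data in [2, 8]. Hsu, Kakade and Zhang [5] analyzed the classical analogue for hidden Markov models. Lemma 1 is the standard change of gauge behind such methods; compare [5, Lemma 3]. Fanizza, Galke, Lumbreras, Rouzé and Winter [6] extended this analysis to finitely correlated states, using operator systems and completely bounded norms. They obtain trace-norm guarantees from local marginals, with $\mathcal O(n^2)$ samples under translation invariance and $\tilde{\mathcal O}(n^3)$ on finite chains. An absolute bound of that kind does not give the relative Frobenius bound of [1] when $\|\rho\|_F$ is small. Proposition 5 is an elementary form of the mechanism in [5, 6], adapted to general sketches.

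**Perturbation of tensor networks.** Cirac, Michalakis, Pérez-García and Schuch [4] study perturbations that act by operators on disjoint groups of physical sites, and note that for injective tensors these cover the perturbations of the tensor. Lemma 2 is a quantitative use of that observation. The subset expansion is also standard, and [1] uses it inside a single block. The pseudoinverse of a block enters [1] as well, in each step of its telescoping sum. Our simplification is to expand over the whole chain and compare every term directly with the true tensor. Related error analyses treat TT sketching [9], TT cross approximation [10], and first-order conditioning of general networks [11].

## Appendix B Notations

The symbol $\|\cdot\|$ denotes the Euclidean or operator norm, $M^\dagger$ is the pseudoinverse, and logarithms are natural.

A *component* on sites $a,\dots,b$ is a map $A:[4]^{b-a+1}\to\mathbb R^{r_{a-1}\times r_b}$, with $\|A\|_F^2=\sum_i\|A(i)\|_F^2$. Components on adjacent intervals multiply by $(AA')(i,i')=A(i)A'(i')$. A matrix $M$ multiplies a component by $(AM)(i)=A(i)M$, and likewise on the left. Summing the squares of the usual matrix inequalities gives
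$$\|AA'\|_F\le\|A\|_F\|A'\|_F,\qquad \|AM\|_F\le\|A\|_F\|M\|.\tag{4}$$
The *unfolding* $\underline A$ is the matrix with entry $A(i)_{\alpha\beta}$ in row $i$ and column $(\alpha,\beta)$.

## Appendix C Details for the procedure

We check that exact sketches reproduce $\rho$. For $a\le b$ and $i\in[4]^{b-a+1}$, extend (2) by
$$B_{a:b}(i)_{\zeta\mu}=\operatorname{tr}\big[\rho\,(L_a^\zeta\otimes\sigma^i\otimes R_b^\mu)\big].$$

**Lemma 1.** *If (1) holds and every $Z_k$ is invertible, then $G_a\cdots G_b=B_{a:b}Z_b^{-1}$ for all $a\le b$. In particular, $G_1\cdots G_n=C$.*

*Proof.* For $0<k<n$, define the $r_k\times r_k$ matrices $U_k$ and $V_k$ by
$$U_k(\zeta,\cdot)=\sum_{i\in[4]^k}\operatorname{tr}[L_{k+1}^\zeta\sigma^i]\,(H_1\cdots H_k)(i),\qquad V_k(\cdot,\mu)=\sum_{i\in[4]^{n-k}}\operatorname{tr}[R_k^\mu\sigma^i]\,(H_{k+1}\cdots H_n)(i).$$
Put $U_0=U_n=V_n=1$. Substituting (1) into the sketches gives
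$$Z_k=U_kV_k,\qquad B_{a:b}=U_{a-1}H_a\cdots H_bV_b.$$
Thus $U_k$ is invertible and $V_kZ_k^{-1}=U_k^{-1}$, so $G_k=U_{k-1}H_kU_k^{-1}$. Multiplying,
$$G_a\cdots G_b=U_{a-1}H_a\cdots H_bU_b^{-1}=B_{a:b}Z_b^{-1}.\qquad\square$$

## Appendix D Proof of the upper bound

Section D.1 fixes the hypotheses and constants. Sections D.2, D.3 and D.4 bound the errors in the sketches, the components and the state, which completes the proof of the theorem of [1]. Section D.5 removes injectivity.

### D.1 Assumptions

The following two assumptions hold throughout. The state $\rho$ may be mixed.

**Assumption 1.** The tensor $C$ has the form (1), and every $Z_k$ is invertible.

**Assumption 2.** Each $L_k^\zeta$ and $R_k^\mu$ is a sum of Hermitian terms, each acting on at most $D_1$ sites, whose operator norms add up to at most $D_2$. We take $D_2\ge1$, so that the trivial observables at the ends are included.

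These are the hypotheses of [1], where invertibility is implicit in the finiteness of $c_Z$. We use the same constants:
$$r=\max_k r_k,\quad c_S=68\cdot16^{D_1}D_2^4,\quad c_Z=\max\Big(1,\ \max_{k<n}2\|Z_k^{-1}\|\Big),\quad c_G=\max\Big(1,\ \max_k\|G_k\|_F\Big).$$

**Definition 1.** Fix an integer $\ell\ge0$ and a partition of $[n]$ into $d$ intervals, called *blocks*, of at most $\ell+1$ sites each. Let $F_j$ be the product of the $G_k$ over the $j$-th block. The blocks are *injective* if every $\underline F_j$ has full column rank. In that case, put $c_F=\max_j\|\underline F_j^\dagger\|$.

The constant $c_F$ is defined in [1, Lemma 2] under the same rank condition. The theorem there takes $\ell=\lceil\log_2r\rceil$ and blocks of $\ell$ or $\ell+1$ sites.

### D.2 Error bound on the sketches

We use the following result of Huang, Kueng and Preskill [3, Lemma 1 and Proposition 3 of the arXiv version]. Let $\hat\rho$ be the classical shadow from one random Pauli measurement, and let $O$ be a Hermitian operator acting on at most $m$ qubits. Then $\operatorname{tr}[\hat\rho O]$ has mean $\operatorname{tr}[\rho O]$ and standard deviation at most $2^m\|O\|$. The rest of this step is the usual median-of-means argument, as in [1, 3].

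**Proposition 2.** *Let $\tau>0$ and $\delta\in(0,1)$. If $N\ge c_S\tau^{-2}$ and $W\ge\log(5nr^2/\delta)$, then with probability at least $1-\delta$ every entry in (2) is estimated to within $\tau$.*

*Proof.* The observable for an entry of $B_k$ is a sum of terms on at most $2D_1+1$ sites, with total norm at most $D_2^2/\sqrt2$. For $Z_k$, the corresponding bounds are $2D_1$ and $D_2^2$. Standard deviation is subadditive, so in both cases one measurement has variance at most $2\cdot16^{D_1}D_2^4=c_S/34$.

By Chebyshev's inequality, a batch mean errs by more than $\tau$ with probability at most $1/34$. The median does so only if at least half of the batches do, which has probability at most $2^W34^{-W/2}\le e^{-W}$. A union bound over at most $5nr^2$ entries finishes the proof. $\square$

### D.3 Error bound on the tensor components

Write $\Delta_k=\hat G_k-G_k$.

**Proposition 3** (Local error bound). *Suppose that every entry in (2) is estimated to within $\tau\le1/(rc_Z)$. Then every $\hat Z_k$ is invertible, and*
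$$\|\Delta_k\|_F\le rc_Z(c_G+2)\,\tau\qquad(k\in[n]).$$

*Proof.* We have $\|\hat B_k-B_k\|_F\le2r\tau$ and $\|\hat Z_k-Z_k\|\le r\tau\le1/c_Z$. For $k<n$, the least singular value of $Z_k$ is at least $2/c_Z$, so that of $\hat Z_k$ is at least $1/c_Z$. Since $\hat Z_n=1$, it follows that $\|\hat Z_k^{-1}\|\le c_Z$ for every $k$. By (3),
$$\Delta_k=\big[(\hat B_k-B_k)-G_k(\hat Z_k-Z_k)\big]\hat Z_k^{-1},$$
and (4) gives the bound. $\square$

### D.4 Global error bound

For $S\subseteq[n]$, let $C_S$ be the product $G_1\cdots G_n$ with $G_k$ replaced by $\Delta_k$ for each $k\in S$. By Lemma 1 and multilinearity,
$$\tilde C-C=\sum_{S\ne\emptyset}C_S.\tag{5}$$

**Lemma 2.** *Suppose that the blocks are injective, and put $\gamma=c_Fc_G^\ell$. Then $\gamma c_G\ge1$. If $\|\Delta_k\|_F\le\eta$ for all $k$, then*
$$\|C_S\|_F\le(\gamma\eta)^{|S|}\,\|C\|_F\qquad\text{for every nonempty }S\subseteq[n].\tag{6}$$

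*Proof.* Injectivity gives $\underline F_j^\dagger\underline F_j=I$. Hence, by (4),
$$1\le c_F\|F_j\|_F\le c_Fc_G^{\ell+1}=\gamma c_G.$$

Group the factors of $C_S$ by blocks, as $C_S=E_1\cdots E_d$, and let $s_j$ be the number of sites of $S$ in block $j$. If $s_j=0$, put $T_j=I$. Otherwise put $T_j=\underline E_j\underline F_j^\dagger$. In the second case, (4) and $\gamma c_G\ge1$ give
$$\|T_j\|\le c_F\,c_G^{\ell+1-s_j}\eta^{s_j}=\gamma c_G\,(\eta/c_G)^{s_j}\le(\gamma\eta)^{s_j}.$$

In both cases $\underline E_j=T_j\underline F_j$, that is, $E_j(i)=\sum_{i'}T_j(i,i')F_j(i')$. The coefficients $T_j(i,i')$ are scalars, so they factor out of the matrix product $E_1\cdots E_d$. As vectors in $\mathbb R^{4^n}$, therefore,
$$C_S=(T_1\otimes\cdots\otimes T_d)\,C.$$
This operator has norm $\prod_j\|T_j\|\le(\gamma\eta)^{|S|}$. $\square$

**Proposition 4** (Global error bound). *Suppose that the blocks are injective, and put $\gamma=c_Fc_G^\ell$. Let $\varepsilon,\delta\in(0,1)$, and let*
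$$W\ge\log(5nr^2/\delta),\qquad N\ge8\,n^2\gamma^2c_S\,r^2c_Z^2\,(c_G^2+4)\,\varepsilon^{-2}.\tag{7}$$
*Then $\|\tilde\rho-\rho\|_F<\varepsilon\|\rho\|_F$ with probability at least $1-\delta$.*

*Proof.* Set
$$\eta=\frac{\varepsilon}{2n\gamma},\qquad \tau=\frac{\eta}{rc_Z(c_G+2)}.$$
Since $\gamma c_G\ge1$, we have $\eta\le c_G$, and so $\tau\le1/(rc_Z)$. Since $(c_G+2)^2\le2(c_G^2+4)$, we have $N\ge c_S\tau^{-2}$. By Propositions 2 and 3, $\max_k\|\Delta_k\|_F\le\eta$ with probability at least $1-\delta$. On this event, (5) and (6) give
$$\frac{\|\tilde\rho-\rho\|_F}{\|\rho\|_F}=\frac{\|\tilde C-C\|_F}{\|C\|_F}\le\sum_{S\ne\emptyset}(\gamma\eta)^{|S|}=(1+\gamma\eta)^n-1\le e^{\varepsilon/2}-1<\varepsilon.\qquad\square$$

**Remark 1.** In our notation, the formal theorem of [1] (Proposition 5, in Appendix D.4 there) obtains relative error at most $\varepsilon$ under the conditions
$$n>\ell^2,\qquad W=2\log(12nr^2/\delta),\qquad N\ge128\,n^2c_G^{2\ell}c_F^2\,c_S\,r^2c_Z^2\,(c_G^2+4)\,\varepsilon^{-2}.$$
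These imply (7), so Proposition 4 contains that result.

The statement in [1] also records an intermediate bound on the estimated blocks $\hat F_j$, which we did not need. It follows by applying the expansion (5) to one block. If $\max_k\|\Delta_k\|_F\le\eta\le c_G/(\ell+1)$, then (4) gives
$$\|\hat F_j-F_j\|_F\le c_G^{\ell+1}\big((1+\eta/c_G)^{\ell+1}-1\big)\le2(\ell+1)c_G^\ell\,\eta.$$

### D.5 Global error bound without injectivity

**Proposition 5.** *Put $K=rD_2^2c_Z$. Under Assumptions 1 and 2 alone, $c_G\le K$, and Proposition 4 holds with $\gamma=K^2/\|\rho\|_F$.*

*Proof.* Fix $a\le b$ and indices $\zeta,\mu$. Consider the real vector $x_i=B_{a:b}(i)_{\zeta\mu}$ and the observable $O=\sum_ix_i\sigma^i$. Since $\|O\|\le\|O\|_F=\|x\|$ and $\rho$ is a state,
$$\|x\|^2=\operatorname{tr}\big[\rho\,(L_a^\zeta\otimes O\otimes R_b^\mu)\big]\le D_2^2\,\|x\|.$$
Thus $\|x\|\le D_2^2$, and so $\|B_{a:b}\|_F\le rD_2^2$. By Lemma 1,
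$$\|G_a\cdots G_b\|_F\le K\qquad\text{for all }a\le b.$$
As $K\ge1$, this also shows that $c_G\le K$.

Now let $\max_k\|\Delta_k\|_F\le\eta$ and $S\ne\emptyset$. The term $C_S$ is a product of $|S|$ errors and at most $|S|+1$ runs $G_a\cdots G_b$. Since $\|\rho\|_F\le1\le K$, inequality (4) gives
$$\|C_S\|_F\le K(K\eta)^{|S|}=\frac{K}{\|\rho\|_F}\,(K\eta)^{|S|}\,\|C\|_F\le(\gamma\eta)^{|S|}\,\|C\|_F.$$
So (6) holds, and clearly $\gamma c_G\ge1$. These are the only facts about $\gamma$ used in the proof of Proposition 4. $\square$

For a pure state $\|\rho\|_F=1$, so $\gamma=K^2$. Taking the least integers allowed by (7) gives $NW=\mathcal O(n^2\log(n/\delta)\varepsilon^{-2})$, with a constant depending only on $r$, $D_1$, $D_2$ and $c_Z$. This proves Proposition 1.
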